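\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amssymb,mathtools,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}

\title{\LARGE \bf The Exact Asymptotic Trade-off Between Memory and Attitude Accuracy in Landmark-Inertial SLAM with All Landmarks in View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory an observer needs to keep an accurate attitude in landmark-inertial Simultaneous Localization and Mapping (SLAM). We assume that all $n$ labeled landmarks are measured at each sampling instant, that the sensor noises are Gaussian with fixed positive levels, and that the map has at least unit spread and a bounded fourth moment. Consider all estimators that carry $r$ bits per landmark from one instant to the next. As $n\to\infty$, their least worst-case mean-square attitude error, up to a constant change of frame, exceeds its unlimited-memory value by exactly the factor
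\[
1+\frac{\sigma^2}{(1+\sigma^2)(2^{2r/d}-1)}.
\]
Here $\sigma$ is the landmark noise level, $d=2$ if the vertical is known, and $d=3$ otherwise. We construct a deterministic observer that comes arbitrarily close to this limit, at all times after a start-up phase, with $O(n)$ operations per instant (with large constants). Linear memory is thus necessary to stay within a constant factor of the optimum, but an accurate sensor needs only a small fraction of a bit per landmark.
\end{abstract}

\section{Introduction}
An autonomous vehicle that operates for a long time without external positioning must express its pose in a frame that does not move. Simultaneous Localization and Mapping (SLAM) provides such a frame by remembering the environment, usually with the help of an Inertial Measurement Unit (IMU) \cite{Cadena}. Since onboard resources are limited, it is natural to ask how much has to be remembered.

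The literature has approached this question through particular algorithms. The Extended Kalman Filter stores a covariance matrix whose size is quadratic in the number $n$ of landmarks \cite{Durrant}. Frese proposed that an ideal solution should combine nearly optimal accuracy with linear storage and linear update cost \cite{Frese}. Graph sparsification \cite{Doherty} and map compression \cite{Dymczyk,Lynen} reduce storage substantially, but do not say what the best method could achieve with a given number of bits.

Geometric observers offer another route to low complexity. Following the Lie group formulations in \cite{Barrau,Mahony}, the authors in \cite{vanGoor} designed a constant-gain observer for visual SLAM and pointed out that keeping the estimated frame still is a requirement separate from convergence. Boughellaba, Berkane and Tayebi \cite{Source} added gravity to the state and obtained a landmark-inertial observer with $O(n)$ states. With exact measurements, it converges almost globally up to a constant translation and a constant yaw. Related designs are given in \cite{Saha,VIO}. These works do not determine what accuracy is possible under noise with a state of linear size, or whether a smaller state would do.

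In this paper, we answer both questions for the attitude. We use a sampled, Gaussian-noise version of the model of \cite{Source}, in which all landmarks are always in view, and let $n\to\infty$. We find the exact minimax error, over well-spread maps with a bounded fourth moment, as a function of the number of bits per landmark. The lower bound covers arbitrary estimators, including nonlinear, time-varying and randomized ones. It is matched by an observer of linear complexity that stores no landmark positions. It stores short labels, from which a reference is recovered with the help of the current measurements.

The closest earlier results belong to information theory. The use of labels that are resolved by side information is due to Slepian and Wolf and, for lossy coding, to Wyner and Ziv \cite{WZ}, whose theorem concerns the reconstruction of the source itself. Parameter estimation from compressed data was studied in \cite{ZB,HA}. The authors in \cite{Hadar} estimate a scalar correlation from a limited number of bits and unlimited samples, and already exhibit the benefit of such labels at high correlation. Our construction adapts these coding ideas to an unknown rotation and an arbitrary map. The main new ingredient is the matching lower bound at every rate. It combines two rotation identities along a heat flow with an integration by parts of van Trees type \cite{GL} and the I-MMSE formula \cite{GSV}.

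\section{Preliminaries}\label{s2}
For matrices, $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, $\|A\|$ is the Frobenius norm, $\|A\|_2$ is the spectral norm, and $\preceq$ is the semidefinite order. A random matrix is \emph{standard} if its entries are independent $\mathcal N(0,1)$ variables. The orthogonal and special orthogonal groups are $O(d)$ and $SO(d)$. The third inertial axis is vertical, and $SO(2)$ is identified with the rotations about it. Mutual information, in nats, is denoted by $\mathcal I(\cdot\,;\cdot)$. We use three standard facts.

First, let $\mathcal P(S)$ be a nearest element of $SO(d)$ to $S\in\Real^{d\times d}$. On $\{\det S>0\}$ it is the orthogonal polar factor, and is smooth. At $H=\mathrm{diag}(h_1,\dots,h_d)\succ0$, its differential is
\begin{equation}\label{polar}
(D\mathcal P(H)[E])_{jl}=\frac{E_{jl}-E_{lj}}{h_j+h_l}.
\end{equation}

Second, let $\mathbb V_L:=\{U\in\Real^{d\times L}:UU^\top=I\}$, with $L>2d+1$. If $U_0\in\mathbb V_L$ is fixed and $U$ is uniform on $\mathbb V_L$, then $X=U_0U^\top$ has a density proportional to $\det(I-XX^\top)^{(L-2d-1)/2}$ on $\{\|X\|_2<1\}$ \cite[Ch.~7]{Eaton}. The normalizing constant is $e^{o(L)}$. Hence
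\begin{equation}\label{corner}
\Prb(I-XX^\top\preceq\Sigma)\le e^{o(L)}(\det\Sigma)^{L/2},
\end{equation}
uniformly over symmetric $\Sigma$ with eigenvalues in a compact subset of $(0,\infty)$. For eigenvalues in a compact subset of $(0,1)$, the reverse inequality holds with a factor $e^{-o(L)}$. To see this, integrate over a small ball around $(I-(1-\delta)\Sigma)^{1/2}$ and let $\delta\to0$.

Third, if $\E\|Z\|^2<\infty$, $w$ is standard and independent of $Z$, and $Y=\sqrt\gamma Z+w$, then \cite{GSV}
\begin{equation}\label{immse}
\frac{d}{d\gamma}\mathcal I(Z;Y)=\frac12\,\E\|Z-\E[Z|Y]\|^2.
\end{equation}

\section{Problem Statement}\label{s3}
As in \cite{Source}, a rigid body with attitude $R\in SO(3)$, position $p$ and velocity $v$ moves among static landmarks $p_1,\dots,p_n\in\Real^3$ according to
\begin{equation}
\dot R=R[\omega^{\mathcal B}]_\times,\qquad \dot p=v,\qquad \dot v=g+Ra^{\mathcal B},
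\end{equation}
where $[x]_\times y=x\times y$ and $g$ is the gravity vector. A motion is \emph{admissible} if it is smooth, deterministic, and satisfies $\|\omega^{\mathcal B}\|\le\bar\omega$, for an arbitrary fixed $\bar\omega>0$. The IMU measures $\omega^{\mathcal B}$ and $a^{\mathcal B}$ in additive white Gaussian noise of fixed positive intensity. At $t=1,2,\dots$, the body takes a \emph{view}
\begin{equation}\label{meas}
y_i=R^\top(p-p_i)+\sigma w_i,\qquad i=1,\dots,n,
\end{equation}
where $\sigma>0$, the $w_i$ are standard, and all noises are independent. We treat two cases together.
\begin{itemize}
\item $d=2$: the vertical $R^\top g$ is supplied exactly with each view. The attitude is to be estimated up to a constant yaw, as in \cite{Source}.
\item $d=3$: the vertical is not supplied. The attitude is to be estimated up to a constant rotation.
\end{itemize}

Let $p_c$ be the centroid of the landmarks, and let $q_i\in\Real^d$ consist of the first $d$ coordinates of $p_i-p_c$. For a fixed $\kappa>15$, let $\mathcal M_n$ be the set of maps such that
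\begin{equation}\label{class}
\frac1n\sum_{i=1}^n q_iq_i^\top\succeq I,\qquad \frac1n\sum_{i=1}^n\|q_i\|^4\le\kappa .
\end{equation}
The unit of length is thus the guaranteed spread of the map, and $\sigma$ is the ratio of the noise to this spread.

An \emph{estimator with $b$ bits} has a state $W_t$ taking at most $2^b$ values, with $W_0$ fixed. The state $W_t$ and the estimate $\hat R(t)\in SO(3)$ are arbitrary measurable functions of $t$, $W_{t-1}$, the view at time $t$, the whole IMU record on $(t-1,t]$, and an independent random seed. Only the state carried between views is counted.

A \emph{frame fixed at time $t_0$} is a rotation $R^*\in SO(d)$ that is a measurable function of the map, the seed, and the motion and noises up to time $t_0$. The estimator need not know it. Our objective is to determine
\begin{equation}\label{risk}
\mathcal E_n(b):=\inf\ \sup\ \E\|R(t)-R^*\hat R(t)\|^2 .
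\end{equation}
The infimum is over estimators with $b$ bits, integers $t_0\ge1$ and frames fixed at $t_0$. The supremum is over maps in $\mathcal M_n$, admissible motions and integers $t>t_0$. We write $\mathcal E_n(\infty)$ when all past data may be kept, and set
\begin{equation}\label{Gamma}
\begin{gathered}
m:=\frac{d(d-1)}2,\qquad s:=\frac{\sigma^2}{1+\sigma^2},\\
\Gamma(r):=1+\frac{s}{2^{2r/d}-1}.
\end{gathered}
\end{equation}

\section{Observer Design}
Given $r>0$, choose $c>0$ and $r'$ such that
\begin{equation}\label{rates}
\tfrac d2\log_2(1+1/c)<r'<r .
\end{equation}
Any $c>1/(2^{2r/d}-1)$ is allowed. For $\Lambda\succeq0$, define $\Theta(\Lambda):=\sigma^2(\Lambda+c\sigma^2I)^{-1}$ and, with $\Theta_0:=\Theta(\Lambda+\sigma^2I)$,
\begin{align}
\beta(\Lambda)&:=\Lambda(I-c\Theta_0)\label{b1}\\
&=(\Lambda+\sigma^2I)\big(I-(1+c)\Theta_0\big)\label{b2}\\
&=\Lambda-c\sigma^2I+c(1+c)\sigma^2\Theta_0.\label{b3}
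\end{align}
One has $0\preceq\beta(\Lambda)\preceq\Lambda$. By \eqref{b3} and the convexity of matrix inversion, $\beta$ is convex in the semidefinite order. It acts on eigenvalues by an increasing function, and $\beta(I)=\beta_0I$ with $1/\beta_0=1+cs$.

We first remove the known tilt and the translation from each view. For $d=2$, choose $\Upsilon\in SO(3)$, as a function of $R^\top g$, with $\Upsilon R^\top g=g$. For $d=3$, let $\Upsilon=I$. Then $Q:=\Upsilon R^\top\in SO(d)$. Let $x_i$ be the first $d$ coordinates of $\Upsilon y_i$, let $\bar x$ be their mean, and form the matrix $Y$ with columns
\[
x_i-\frac{\sqrt n\,\bar x+x_n}{\sqrt n+1},\qquad i=1,\dots,n-1.
\]
This is a Householder reflection followed by the deletion of the column that carries the mean. Therefore
\begin{equation}\label{view}
Y=Q(z+\sigma w),
\end{equation}
where $w$ is standard and $z$ is the constant matrix with columns $-q_i+q_n/(\sqrt n+1)$. By \eqref{class}, $zz^\top\succeq nI$. For large $n$, the fourth powers of the column norms of $z$ sum to at most $2\kappa n$.

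Split the columns into $K=\lfloor(n-1)/L\rfloor$ consecutive blocks $Y_k,z_k,w_k\in\Real^{d\times L}$, and ignore the remainder. The length $L$ will be large but independent of $n$. For each block, we seek $U\in\mathbb V_L$ such that the $d$ columns of $z_kU^\top$ are long. They serve as virtual landmarks, each measured with noise $\sigma$ only. Storing $U$ itself would cost too much, so it is recovered from each view by a \emph{decoder}. This is a measurable map $\mathcal D:\Real^{d\times L}\to\mathbb V_L$ with $\mathcal D(OY)=\mathcal D(Y)$ for all $O\in O(d)$.

\begin{lem}\label{code}
Fix $a>0$. For all large $L$, there is a family of at most $L^22^{r'L}$ decoders with the following property. For every $\check z\in\Real^{d\times L}$ with $\|\check z\|^2\le2aL$, there are a decoder $\mathcal D$ in the family and $U\in\mathbb V_L$ such that
\begin{gather}
zU^\top Uz^\top\succeq L\,\beta(zz^\top/L)-I,\label{c1}\\
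\Prb\big(\mathcal D(z+\sigma w)\ne U\big)\le L^{-9},\label{c2}
\end{gather}
for standard $w$ and every $z$ within distance $L^{-10}$ of $\{O\check z:O\in O(d)\}$.
\end{lem}

\begin{proof}
Choose $\eta>0$ with $\frac d2\log_2\frac{1+c+2\eta}{c}+3\eta<r'$. Draw a list $U_1,U_2,\dots$ of independent uniform elements of $\mathbb V_L$. Give each an independent uniform label in $\{1,\dots,\lfloor2^{r'L}\rfloor\}$. For an input $Y$, put $\Lambda_Y=YY^\top/L$ and $X_j=(L\Lambda_Y)^{-1/2}YU_j^\top$. The decoder associated with a label returns the first $U_j$ with that label such that
\begin{equation}\label{test}
I-X_jX_j^\top\preceq(1+c+\eta)\,\Theta(\Lambda_Y).
\end{equation}
It returns $U_1$ if there is none, or if $\Lambda_Y$ is singular. The test is invariant under $Y\mapsto OY$.

Fix $z$ with $\|z\|^2\le2aL$, and write $z=\sqrt L\Lambda^{1/2}U_0$ with $\Lambda=zz^\top/L$ and $U_0\in\mathbb V_L$. The eigenvalues of $c\Theta_0$ lie in a compact subset of $(0,1)$ that depends only on $a,c,\sigma$, so the estimates below are uniform in $z$. Let $J$ be the first index for which $X=U_0U_J^\top$ satisfies $I-XX^\top\preceq c\Theta_0$. By the reverse of \eqref{corner},
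\[
J\le J_0:=2^{\eta L}\det(c\Theta_0)^{-L/2}
\]
except with exponentially small probability. We truncate the list at the largest value of $J_0$ over all such $z$. By \eqref{b1},
\[
zU_J^\top U_Jz^\top=L\Lambda^{1/2}XX^\top\Lambda^{1/2}\succeq L\beta(\Lambda).
\]

Let $Y=z+\sigma w$ and fix $\delta>0$. Except with exponentially small probability, $\|\Lambda_Y-\Lambda-\sigma^2I\|\le\delta$ and $\|wU_J^\top\|\le\delta\sqrt L$. In that case, \eqref{b2} gives
\[
X_JX_J^\top\succeq I-(1+c)\Theta_0-O(\delta)I.
\]
For small $\delta$, it follows that $U_J$ passes \eqref{test}, and that the right side of \eqref{test} is at most $(1+c+2\eta)\Theta_0$. The labels are independent of everything else, and each $U_j$ is independent of $Y$. By \eqref{corner}, the probability that these estimates hold and that another index $j\le J_0$ has the label of $J$ and passes the test is at most
\[
J_0\,2^{-r'L}e^{o(L)}\det\big((1+c+2\eta)\Theta_0\big)^{L/2}\le2^{-\eta L}.
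\]

By Markov's inequality, with probability at least $1/2$ the labeled list is \emph{good for $z$}: the index $J$ exists, and the decoder of its label returns $U_J$ except with exponentially small probability over $w$. We now remove the randomness as in \cite{Ahlswede}. The ball $\{\|z\|^2\le2aL\}$ has an $L^{-10}$-net with $e^{O(L\log L)}$ points. A union bound shows that there are $L^2$ lists such that every net point has a good list among them.

Given $\check z$, use the decoder and the matrix $U_J$ of a nearest net point. Both properties are invariant under $O(d)$. Moving $z$ by $2L^{-10}$ changes the two sides of \eqref{c1} by $o(1)$, and changes the law of $z+\sigma w$ by $O(L^{-10})$ in total variation. This proves \eqref{c1} and \eqref{c2}.
\end{proof}

The observer operates in three phases.

\emph{1) Selection.} Block $k$ is examined over a fixed number of views. It is discarded if $\|Y_k\|>L$ in the first of them. Otherwise, the observer averages clipped and rounded copies of $Y_k^\top Y_k-d\sigma^2I$. Before clipping and rounding, these matrices have mean $z_k^\top z_k$, and their law does not depend on the motion. The matrix $z_k^\top z_k$ determines the $O(d)$-orbit of $z_k$, uniformly continuously on $\{\|z_k\|\le2L\}$. With enough views and digits, the observer therefore obtains an estimate $\check z_k$ whose orbit is, with arbitrarily high probability on this set, within $L^{-10}$ of $z_k$.

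If $\|\check z_k\|^2>2aL$, the block is discarded. Otherwise Lemma~\ref{code} provides $(\mathcal D_k,U_k)$, and only the index of $\mathcal D_k$ is stored. For a discarded block, we set $\mathcal D_k=0$ and $U_k=0$. Blocks with $\|z_k\|>2L$ are caught by the first view with overwhelming probability. Thus, for every $z_k$, the selection \emph{succeeds} with probability at least $1-L^{-9}$, in the following sense:
\begin{itemize}
\item if the block is discarded, then $\|z_k\|^2>aL$;
\item if it is kept, then $\|z_k\|^2\le3aL$, and \eqref{c1}--\eqref{c2} hold for $(z_k,\mathcal D_k,U_k)$.
\end{itemize}
The blocks are processed in $h$ successive groups of nearly equal size, which share the same scratch memory.

\emph{2) Calibration.} Define $\psi_k(Y_k):=Y_k\mathcal D_k(Y_k)^\top$ if this matrix has norm at most $L$, and $\psi_k(Y_k):=0$ otherwise. At the next view, at time $t_0$, the observer stores the matrices $C_k$ obtained by rounding the entries of $\psi_k(Y_k)$ to integers. The state never changes afterwards.

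\emph{3) Estimation.} For $t>t_0$, the observer solves Wahba's problem \cite{Wahba} for the virtual landmarks:
\begin{equation}\label{obs}
\hat Q=\mathcal P\Big(\frac1n\sum_{k=1}^K\psi_k(Y_k)C_k^\top\Big),\qquad \hat R=\hat Q^\top\Upsilon .
\end{equation}
It also outputs $\hat p=\hat R\bar y$ and $\hat p_i=\hat p-\hat Ry_i$, where $\bar y$ is the mean of the $y_i$.

Each block permanently occupies $r'L+O(\log L)$ bits. The scratch memory is $\lceil K/h\rceil$ times a constant that does not depend on $h$ or $n$. If $L$ and then $h$ are large, the total is at most $rn$ bits in all three phases, for all large $n$. The time $t_0$ does not depend on $n$, and each view requires $O(n)$ operations on matrices of fixed size. We can now state the main result.

\begin{thm}\label{main}
Consider the model of Section~\ref{s3}, with $d\in\{2,3\}$ and with $\sigma$, $\kappa$, $\bar\omega$ and the IMU noise fixed. Let $r>0$.
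\begin{enumerate}[i)]
\item For every $\epsilon>0$, the parameters of the observer \eqref{obs} can be chosen so that, for all large $n$, it uses at most $rn$ bits and admits a frame $R^*$ fixed at $t_0$ with
\[
\E\|R(t)-R^*\hat R(t)\|^2\le\frac{m\sigma^2}{n}\big(\Gamma(r)+\epsilon\big)
\]
for all maps in $\mathcal M_n$, all admissible motions and all integers $t>t_0$.
\item No estimator does better asymptotically:
\begin{equation}\label{law}
\lim_{n\to\infty}n\,\mathcal E_n(rn)=m\sigma^2\,\Gamma(r).
\end{equation}
Moreover, $\lim_{n\to\infty}n\,\mathcal E_n(\infty)=m\sigma^2$.
\end{enumerate}
\end{thm}
\begin{proof}
See the Appendix.
\end{proof}

Since $\Gamma(r)\to\infty$ as $r\to0$, every estimator with $o(n)$ bits loses an unbounded factor in the worst case. On the other hand, a loss by the factor $1+\epsilon$ corresponds exactly to
\begin{equation}\label{rate}
r=\frac d2\log_2\Big(1+\frac{\sigma^2}{(1+\sigma^2)\,\epsilon}\Big)
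\end{equation}
bits per landmark. This number \emph{decreases} as the sensor improves, because a better view resolves the stored labels more easily. The IMU noise does not appear in \eqref{law}: the information that the IMU provides between two views stays bounded as $n$ grows.

The position estimate inherits the attitude accuracy. With $\bar w$ the mean of the $w_i$, one has
\[
R^*\hat p-(p-p_c)=(R^*\hat R-R)R^\top(p-p_c)+\sigma R^*\hat R\bar w .
\]
Its root-mean-square error is therefore $O((1+\|p-p_c\|)/\sqrt n)$, uniformly in $t>t_0$. The landmark estimates are those of a single view, placed in the constant frame.

The lower bound has a simple interpretation. Rotating the whole view must rotate the estimate, whereas rotating the noise alone has no effect on average. The estimator must therefore tell the map from the noise. For a featureless map, only its memory allows it to do so. Particular maps, such as those with distinct principal axes, can be easier than this worst case.

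\section{NUMERICAL EXAMPLE}
The table evaluates \eqref{rate} for $d=2$ and a $10\%$ excess in mean-square heading error. For comparison, it also gives Shannon's rate $\log_2(1/\sigma^2)$ for storing the horizontal coordinates of a standard Gaussian map to the accuracy of one view. Both are in bits per landmark.
\begin{center}
\begin{tabular}{c|c|c}
$\sigma$ & Rate \eqref{rate} & Storing the map\\ \hline
$0.20$ & $0.47$ & $4.6$\\
$0.05$ & $0.036$ & $8.6$\\
$0.01$ & $0.0014$ & $13.3$
\end{tabular}
\end{center}
These are limits as $n\to\infty$, not simulation results. The lists in Lemma~\ref{code} have length exponential in $L$, so the constant in the $O(n)$ cost is large.

\section{CONCLUSIONS}
We determined the asymptotic minimax attitude error of landmark-inertial SLAM as a function of memory, for Gaussian noise, full visibility, and well-spread maps with a bounded fourth moment. Memory linear in the number of landmarks is necessary for nearly optimal accuracy, and the optimal constant is approached by a deterministic observer of linear complexity. Future work could consider structured codes suited to maps of moderate size, partial visibility, and bearing measurements.

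\appendices
\section{Proof of Theorem 1}
We first analyze the observer and then prove the lower bound.

\subsection{Proof of item i)}
Fix a map and a motion. Replacing $z$ by $Q(t_0)z$ and $Q(t)$ by $Q(t)Q(t_0)^\top$, we may assume $Q(t_0)=I$. This only multiplies the frame by a rotation determined at time $t_0$. All estimates below are uniform in the map, the motion and $t$.

Let $\mathcal G$ denote the data up to $t_0$, and let $t>t_0$. Since $\psi_k(QY_k)=Q\psi_k(Y_k)$, \eqref{view} and \eqref{obs} show that $Q^\top\hat Q$ is a nearest rotation $\mathcal P(S)$ to
\[
S:=\frac1n\sum_k\psi_k(z_k+\sigma w_k)\,C_k^\top .
\]
Here $w$ is standard and independent of $\mathcal G$. The matrix $\bar S:=\E[S|\mathcal G]$ does not depend on $t$. We take $R^*:=\mathcal P(\bar S)$, so that $\|R-R^*\hat R\|=\|\mathcal P(S)-\mathcal P(\bar S)\|$.

Let $P_k:=z_kU_k^\top$ if the selection of block $k$ succeeded, and $P_k:=0$ otherwise. With $\zeta_k:=w_kU_k^\top$, write
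\begin{equation}\label{dec}
\psi_k(z_k+\sigma w_k)=P_k+\sigma\zeta_k+\varepsilon_k .
\end{equation}
For fixed $a$ and large $L$, one has $\Prb(\varepsilon_k\neq0)=O(L^{-9})$, $\|P_k\|=O(\sqrt L)$, $\|\psi_k\|\le L$ and $\|C_k\|\le2L$. The Cauchy--Schwarz inequality gives $\E\|\varepsilon_k\|^2=O(L^{-4})$. Applying \eqref{dec} also at time $t_0$, we obtain
\begin{equation}\label{small}
\E\|\varepsilon_kC_k^\top\|^2=O(L^{-2}),\quad \E\|C_k-P_k\|^2=O(1).
\end{equation}
Define
\[
H:=\frac1n\sum_kC_kC_k^\top,\qquad H_0:=\frac1n\sum_k\E[P_kP_k^\top].
\]
By \eqref{small}, both $\E H$ and $\E\bar S$ are within $O(L^{-1/2})$ of $H_0$. Also, $\mathrm{tr}\,H_0\le\|z\|^2/n\le\sqrt\kappa$.

Let $\Lambda_k=z_kz_k^\top/L$. If $\|z_k\|^2\le aL$, then \eqref{c1} yields $\E[P_kP_k^\top]\succeq L\beta(\Lambda_k)-2I$. For the other blocks,
\[
L\beta(\Lambda_k)\preceq\|z_k\|^2I\preceq\frac{\|z_k\|^4}{aL}I,
\]
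and $\sum_k\|z_k\|^4\le2\kappa nL$. Hence
\[
H_0\succeq\frac Ln\sum_k\beta(\Lambda_k)-\Big(\frac{2\kappa}a+\frac2L\Big)I .
\]
Fewer than $L$ columns were ignored, each of squared norm at most $\sqrt{2\kappa n}$. The average of the $\Lambda_k$ is thus at least $(1-o(1))I$ as $n\to\infty$. By the convexity of $\beta$, the first term on the right is at least $(\beta_0-o(1))I$.

Fix a small $\delta>0$, and choose $a$ and then $L$ large. The matrices $H$ and $\bar S$ are normalized sums of independent terms, bounded independently of $n$. By Hoeffding's inequality,
\begin{equation}\label{good}
H\succeq(\beta_0-\delta)I,\quad \mathrm{tr}\,H\le\sqrt\kappa+\delta,\quad\|\bar S-H\|\le\delta,
\end{equation}
except on an event of probability exponentially small in $n$. That event contributes $o(1/n)$ to the error. On \eqref{good}, $\mathcal P$ is smooth near $\bar S$. Since it is also bounded,
\[
\mathcal P(S)-\mathcal P(\bar S)=D\mathcal P(\bar S)[S-\bar S]+O(\|S-\bar S\|^2).
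\]
Conditionally on $\mathcal G$, the terms of $S$ are independent and bounded, so $\E\|S-\bar S\|^4=O(n^{-2})$ and the remainder is negligible. Moreover, $D\mathcal P(\bar S)=D\mathcal P(H)+O(\delta)$, with a constant independent of $a$ and $L$.

By \eqref{dec}, $S-\bar S$ is the sum of $\frac\sigma n\sum_k\zeta_kC_k^\top$ and a term whose second moment is $O(L^{-3})/n$, by \eqref{small}. Given $\mathcal G$, the first term has the law of $\sigma n^{-1/2}\zeta H^{1/2}$ with $\zeta$ standard. Apply \eqref{polar} in an eigenbasis of $H$, with eigenvalues $h_j$. The image of this term under $D\mathcal P(H)$ has second moment
\[
\frac{\sigma^2}n\sum_{j\ne l}\frac1{h_j+h_l}\le\frac{m\sigma^2}{n(\beta_0-\delta)} .
\]
For large $L$ and $n$, the error is therefore at most $\frac{m\sigma^2}{n}(1+cs+O(\delta))$. Taking $c$ close to $1/(2^{2r/d}-1)$ and $\delta$ small proves item i).

\subsection{Proof of item ii)}
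Item i) gives the upper bounds, with $r\to\infty$ in the case of $\mathcal E_n(\infty)$. For the lower bounds, fix for each $n$ an estimator, a time $t_0$ and a frame $R^*$ fixed at $t_0$. We bound the error at $t=t_0+1$, averaged over a random map and a random motion.

Draw the landmarks independently from $\mathcal N(0,\varrho^2I_3)$, where $\varrho>1$ and $15\varrho^4<\kappa$. By Markov's inequality for the fourth moments of the sample averages, the map is outside $\mathcal M_n$ with probability $O(n^{-2})$. We extend $R^*$ arbitrarily to such maps. The loss is bounded, so this event is negligible. Dividing the views by $\varrho$ replaces $\sigma$ by $\sigma/\varrho$. Since $\varrho$ can be arbitrarily close to $1$ and the claimed limits are continuous in $\sigma$, it suffices to prove the bound for a standard map.

Let $\Omega_1,\dots,\Omega_m$ be an orthonormal basis of the skew-symmetric $d\times d$ matrices. Then
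\begin{equation}\label{casimir}
\sum_j\Omega_j^\top\Omega_j=\frac md I .
\end{equation}
The body stays at $p=0$, with $R=I$ up to time $t_0$. It then turns according to
\[
R(t_0+\theta)^\top=\exp\Big(\phi(\theta)\sum_j\alpha_j\Omega_j\Big),
\]
where $\phi$ is a smooth step from $0$ to $1$ on $[0,1]$. The vector $\alpha$ is independent of everything else. Its density is the square of a smooth function supported in a small ball, so the motion is admissible.

Let $Q=R(t)^\top$, and let $u$ be the IMU record on $(t_0,t]$. This record is a smooth function of $\alpha$ observed in white noise. The joint density of $(Q,u)$, with respect to Haar measure and the law of the IMU noise, is thus smooth in $Q$. Let $\partial_j$ denote differentiation along $Q\mapsto e^{\epsilon\Omega_j}Q$, and let $\ell_j$ be the corresponding logarithmic derivative of this density. Then $\E\ell_j^2$ is finite and does not depend on $n$. Integration by parts on $SO(d)$ gives
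\begin{equation}\label{ibp}
\E[\partial_jf]=-\E[f\ell_j]
\end{equation}
for every bounded $f$ that is $C^1$ in $Q$ with integrable derivative. Here $f$ may also depend on $u$ and on variables independent of $(Q,u)$.

From now on, $z$ is the standard $d\times n$ matrix formed by the first $d$ coordinates of the vectors $-p_i$. Put
\[
Z:=Qz,\qquad T:=QR^*\in SO(d),\qquad V:=(W_{t_0},V').
\]
The variable $V'$ collects $u$, the seed and, when $d=2$, the vertical coordinates of the last view. The supplied vertical is constant in that case. The matrix $Z$ is standard and independent of $V'$. Thus, for an estimator with $rn$ bits,
\begin{equation}\label{budget}
\mathcal I(Z;V)=\mathcal I(Z;W_{t_0}|V')\le rn\ln2 .
\end{equation}

Let $B_\tau$ be a Brownian motion in $\Real^{d\times n}$, independent of the variables above, and let $Y_\tau:=Z+B_\tau$. The first $d$ coordinates of the last view can be represented as $Y_{\sigma^2}$. The leading $d\times d$ block of $\hat R(t)^\top$ is then a function $F(Y_{\sigma^2},V)$ with $\|F\|_2\le1$, and the average error is at least
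\[
D_n:=\E\|F(Y_{\sigma^2},V)-T\|^2 .
\]
If $\liminf nD_n=\infty$, there is nothing to prove. Otherwise, we pass to a subsequence along which $nD_n$ converges to this lower limit.

For $0\le\tau<\sigma^2$, smooth the estimator by the remaining noise:
\[
M_\tau(y,V):=\E_w F\big(y+\sqrt{\sigma^2-\tau}\,w,V\big).
\]
This function is smooth in $y$, and $\|M_\tau\|_2\le1$. Its differential $\nabla M_\tau$ has Hilbert--Schmidt norm at most $d/\sqrt{\sigma^2-\tau}$. Below, both are evaluated at $(Y_\tau,V)$. They are then martingales in $\tau$, for the filtration generated by $(Z,T,V)$ and $B$. Consequently, $e_n(\tau):=\E\|\nabla M_\tau\|^2$ is nondecreasing. It\^o's isometry and the orthogonality of martingale increments give
\begin{equation}\label{energy}
\int_0^{\sigma^2}e_n(\tau)\,d\tau\le D_n,\qquad\E\|M_\tau-T\|^2\le D_n .
\end{equation}
In particular, $e_n(\tau)\le D_n/(\sigma^2-\tau)=O(1/n)$ for fixed $\tau$.

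The usefulness of the memory at noise level $\tau$ is measured by
\[
\xi_\tau:=\E[Z|Y_\tau,V]-\frac{Y_\tau}{1+\tau},\qquad\Delta_n(\tau):=\frac{\E\|\xi_\tau\|^2}{dn}.
\]
Since $\E[Z|Y_\tau]=Y_\tau/(1+\tau)$, the number $\Delta_n(\tau)$ is the amount by which $V$ reduces the minimum mean-square error per entry of $Z$. Hence $\Delta_n(\tau)\le s_\tau:=\tau/(1+\tau)$. The next lemma shows that an estimator whose memory is of little use must be sensitive to noise.

\begin{lem}\label{sens}
For each fixed $\tau\in(0,\sigma^2)$, as $n\to\infty$,
\begin{equation}\label{key}
\frac{n\,e_n(\tau)}m\ge\frac{1+o(1)}{1+\tau}+\frac{(s_\tau+o(1))^2}{\Delta_n(\tau)} .
\end{equation}
\end{lem}

\begin{proof}
We omit the index $\tau$ from $M,Y,B,\xi$. First, rotate the whole view. Write $Y=Q(z+B')$, where $B'=Q^\top B$. The variables $z$, $B'$, $R^*$ and the components of $V$ other than $u$ are jointly independent of $(Q,u)$. With these variables and $u$ held fixed, $\partial_jY=\Omega_jY$ and $\partial_jT=\Omega_jT$. Apply \eqref{ibp} to
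\[
f=\langle\Omega_jT,M\rangle=\langle\Omega_jT,M-T\rangle .
\]
By \eqref{energy}, $\E[f\ell_j]\to0$. Also,
\[
\partial_jf=\langle\Omega_j^2T,M\rangle+\langle\Omega_jT,\nabla M[\Omega_jY]\rangle,
\]
and the mean of the first term tends to $\langle\Omega_j^2T,T\rangle=-1$. Therefore
\begin{equation}\label{rot1}
\E\langle\Omega_jT,\nabla M[\Omega_jY]\rangle=1+o(1).
\end{equation}

Next, rotate the noise alone. Replacing $B$ by $e^{\epsilon\Omega_j}B$ preserves the law of $(Z,T,V,B)$. Differentiating $\E f$ at $\epsilon=0$ yields
\begin{equation}\label{rot2}
\E\langle\Omega_jT,\nabla M[\Omega_jB]\rangle=0 .
\end{equation}

We may replace $T$ by $M$ in \eqref{rot1} and \eqref{rot2} at a cost $o(1)$. Indeed, for $N\in\{Y,B\}$, the change is at most $\E[\|M-T\|\,\|\nabla M\|\,\|N\|]$. For a large constant $C$, the event $\|N\|\le C\sqrt n$ contributes at most $C\sqrt{nD_ne_n(\tau)}\to0$. The complement contributes $o(1)$, because $N$ is Gaussian and the other two factors are bounded independently of $n$.

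Define $A_j\in\Real^{d\times n}$ by $\langle A_j,N\rangle=\langle\Omega_jM,\nabla M[N]\rangle$ for all $N$. The $\Omega_j$ are orthonormal and $\|M\|_2\le1$, so $\sum_j\|A_j\|^2\le\|\nabla M\|^2$. Since $Z=Y-B$, we have shown that
\[
\E\langle A_j,\Omega_jY\rangle=1+o(1),\quad\E\langle A_j,\Omega_jZ\rangle=1+o(1).
\]
The matrix $A_j$ is a function of $(Y,V)$. We can thus replace $Z$ by $\E[Z|Y,V]$, which gives
\[
\E\langle A_j,\Omega_j\xi\rangle=1-\frac1{1+\tau}+o(1)=s_\tau+o(1).
\]
In particular, $\Delta_n(\tau)>0$ for large $n$.

Consider $(\Omega_jY)_j$ and $(\Omega_j\xi)_j$ in the Hilbert space of square-integrable $m$-tuples of random matrices. By \eqref{casimir}, their squared norms are $mn(1+\tau)$ and $mn\Delta_n(\tau)$. They are orthogonal because $\E[\xi|Y]=0$. Their inner products with $(A_j)_j$ are $m+o(1)$ and $ms_\tau+o(1)$. Bessel's inequality now gives \eqref{key}.
\end{proof}

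We next show that a finite memory cannot be very useful at all noise levels at once.

\begin{lem}\label{info}
An estimator with $rn$ bits satisfies
\[
\int_0^{\infty}\frac{\Delta_n(\tau)}{\tau^2}\,d\tau\le\frac{2r\ln2}d .
\]
\end{lem}

\begin{proof}
The variables $V$ and $Y_\tau$ are independent given $Z$. Hence
\[
\mathcal I(Z;V)\ge\mathcal I(Y_\tau;V)=\mathcal I(Z;Y_\tau)-\mathcal I(Z;Y_\tau|V).
\]
Apply \eqref{immse} with and without conditioning on $V$. The right side equals $\frac{dn}2\int_0^{1/\tau}\Delta_n(1/\gamma)\,d\gamma$. Let $\tau\to0$, change variables, and use \eqref{budget}.
\end{proof}

The functions $ne_n/m$ are nondecreasing and locally uniformly bounded on $(0,\sigma^2)$. By Helly's theorem, a further subsequence converges pointwise to a nondecreasing function $G$. Let $G_0$ be the average of $G$ on $(0,\sigma^2)$. Fatou's lemma and \eqref{energy} give
\begin{equation}\label{final}
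\lim nD_n\ge m\sigma^2G_0 .
\end{equation}
Lemma~\ref{sens} and $\Delta_n(\tau)\le s_\tau$ imply $G\ge1$. No memory constraint has been used for this, so the claim on $\mathcal E_n(\infty)$ follows.

Lemma~\ref{sens} also implies
\[
\liminf_{n\to\infty}\frac{\Delta_n(\tau)}{\tau^2}\ge\varphi(\tau,G(\tau)),
\]
where
\[
\varphi(\tau,x):=\frac1{(1+\tau)\big((1+\tau)x-1\big)} .
\]
By Lemma~\ref{info} and Fatou's lemma,
\begin{equation}\label{constraint}
\int_0^{\sigma^2}\varphi(\tau,G(\tau))\,d\tau\le\frac{2r\ln2}d .
\end{equation}
If $G_0=1$, then $G=1$ almost everywhere and this integral diverges. Hence $G_0>1$. Since $\varphi$ is convex in $x\ge1$,
\[
\varphi(\tau,G(\tau))\ge\varphi(\tau,G_0)-\frac{G(\tau)-G_0}{\big((1+\tau)G_0-1\big)^2}.
\]
In the last fraction, the numerator is nondecreasing with mean zero, and the reciprocal of the denominator is decreasing. By Chebyshev's integral inequality, the integral of this fraction is nonpositive. Furthermore, $\varphi(\tau,G_0)$ is the derivative of $\ln(G_0-\frac1{1+\tau})$. It follows from \eqref{constraint} that
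\[
\ln\Big(1+\frac{s}{G_0-1}\Big)\le\frac{2r\ln2}d,
\]
that is, $G_0\ge\Gamma(r)$. Together with \eqref{final}, this proves \eqref{law} and completes the proof of Theorem~\ref{main}.

\begin{thebibliography}{99}

\bibitem{Cadena}
C.~Cadena \emph{et al.}, ``Past, present, and future of simultaneous localization and mapping: Toward the robust-perception age,'' \emph{IEEE Transactions on Robotics}, vol.~32, no.~6, 2016.

\bibitem{Durrant}
H.~Durrant-Whyte and T.~Bailey, ``Simultaneous localization and mapping: Part I,'' \emph{IEEE Robotics and Automation Magazine}, vol.~13, no.~2, 2006.

\bibitem{Frese}
U.~Frese, ``A discussion of simultaneous localization and mapping,'' \emph{Autonomous Robots}, vol.~20, 2006.

\bibitem{Doherty}
K.~J. Doherty, D.~M. Rosen, and J.~J. Leonard, ``Spectral measurement sparsification for pose-graph SLAM,'' \emph{arXiv:2203.13897}, 2022.

\bibitem{Dymczyk}
M.~Dymczyk \emph{et al.}, ``The gist of maps: Summarizing experience for lifelong localization,'' in \emph{IEEE International Conference on Robotics and Automation}, 2015.

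\bibitem{Lynen}
S.~Lynen \emph{et al.}, ``Get out of my lab: Large-scale, real-time visual-inertial localization,'' in \emph{Robotics: Science and Systems}, 2015.

\bibitem{Barrau}
A.~Barrau and S.~Bonnabel, ``An EKF-SLAM algorithm with consistency properties,'' \emph{arXiv:1510.06263}, 2015.

\bibitem{Mahony}
R.~Mahony and T.~Hamel, ``A geometric nonlinear observer for simultaneous localisation and mapping,'' in \emph{IEEE Conference on Decision and Control}, 2017.

\bibitem{vanGoor}
P.~van Goor, R.~Mahony, T.~Hamel, and J.~Trumpf, ``Constructive observer design for visual simultaneous localisation and mapping,'' \emph{Automatica}, vol.~132, 109803, 2021.

\bibitem{Source}
M.~Boughellaba, S.~Berkane, and A.~Tayebi, ``Nonlinear observer design for landmark-inertial simultaneous localization and mapping,'' \emph{arXiv:2504.04239}, 2025.

\bibitem{Saha}
A.~Saha, P.~van Goor, A.~Franchi, and R.~Banavar, ``Synchronous observer design for landmark-inertial SLAM with almost-global convergence,'' \emph{arXiv:2511.04531}, 2025.

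\bibitem{VIO}
M.~Boughellaba, A.~Tayebi, J.~R. Forbes, and S.~Berkane, ``Nonlinear observer design for visual-inertial odometry,'' \emph{arXiv:2601.07156}, 2026.

\bibitem{WZ}
A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Transactions on Information Theory}, vol.~22, no.~1, 1976.

\bibitem{ZB}
Z.~Zhang and T.~Berger, ``Estimation via compressed information,'' \emph{IEEE Transactions on Information Theory}, vol.~34, no.~2, 1988.

\bibitem{HA}
T.~S. Han and S.~Amari, ``Statistical inference under multiterminal data compression,'' \emph{IEEE Transactions on Information Theory}, vol.~44, no.~6, 1998.

\bibitem{Hadar}
U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{ACM Symposium on Theory of Computing}, 2019.

\bibitem{GL}
R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

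\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Transactions on Information Theory}, vol.~51, no.~4, 2005.

\bibitem{Eaton}
M.~L. Eaton, \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics, 1989.

\bibitem{Ahlswede}
R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol.~44, 1978.

\bibitem{Wahba}
G.~Wahba, ``A least squares estimate of satellite attitude,'' \emph{SIAM Review}, vol.~7, no.~3, 1965.

\end{thebibliography}

\end{document}
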